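# THE MEAN RANGE OF RANDOM VECTORS: SHARP BOUNDS AND EXTREMAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The sharp bound for the expected distance of two i.i.d. random vectors with given second moment is extended to the expected mean width of the convex hull of $n$ vectors in $\mathbb R^d$. For every $n$, the best constant is found if $d\le3$, and located within three percent if $d\ge4$. The extremal distribution is uniform on a sphere exactly when $n\le3$ and $d\ge3$, or $n=4$ and $d\ge5$, or $n=5$ and $d\ge55$. For fixed odd $d\ge5$ and large $n$, its support is a ball surrounded by concentric spheres, infinitely many if $d\equiv1 \pmod 4$.

*AMS subject classifications.* Primary 60E15; Secondary 60D05, 62G30, 62H05.

*Key words and phrases.* Expectation inequalities, mean width, multiplier rule, sample range, spherical symmetry.

## 1. Introduction

Our aim is to carry Theorem 2 of Mattner (1993), the sharp bound for the expected distance of two random vectors, over to samples of arbitrary size.

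For four or more observations the functional is no longer quadratic in the distribution, so it is not the energy of a pair potential. We work instead with one-dimensional projections, in whose distribution functions it is still concave. Here is the problem.

EXAMPLE 1. Let $n\ge2$, and let $X,X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with

$$E[|X|^2]=1.\tag{1}$$

Let $\sigma$ be the uniform distribution on the unit sphere, $T$ the first coordinate of a $\sigma$-distributed vector, and $a_d=E|T|$. Thus $a_1=1$, $a_2=2/\pi$, $a_3=1/2$. Put

$$D_n=\frac1{a_d}\int\Big(\max_i\langle X_i,\theta\rangle-\min_i\langle X_i,\theta\rangle\Big)\,d\sigma(\theta).\tag{2}$$

This is the normalized mean width, or first intrinsic volume, of the convex hull of the sample. It is the range for $d=1$ and half the perimeter for $d=2$. In every dimension, $D_2=|X_1-X_2|$. We ask for the maximum $C_{n,d}$ of $E[D_n]$ under (1), and for the distributions attaining it.

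For $d=1$, Plackett (1947) found the maximum

$$P_n=n\sqrt{\frac2{2n-1}\Big(1-\binom{2n-2}{n-1}^{-1}\Big)}.$$

Proofs were supplied by Moriguti (1951) and Hartley and David (1954), and Arnold (1985) gave bounds of this kind in terms of other moments. For $n=2$ and all $d$, the answer is due to Mattner (1993) and, independently, to Buja, Logan, Reeds and Shepp (1994). The extremal distribution is then $\sigma$ for every $d\ge3$. The case $n=3$ is the same problem, since $E[D_3]=\frac32E[D_2]$.

The two-point problem has since been developed in potential theory. Other kernels are treated by Carrillo and Shu (2023) and Frank and Matzke (2025). Other moments and external fields are treated by Chafaï, Saff and Womersley (2023), Chafaï, Matzke, Saff, Vu and Womersley (2024), and Byun, Forrester, Majumdar and Schehr (2026). All of this work concerns pair interactions. Random convex hulls appear as measures of variability in Koshevoy and Mosler (1998), but we know of no earlier solution of the present problem with $n\ge4$ and $d\ge2$.

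Theorem 2 below solves it for all $n$ when $d\le3$, and lists all pairs $(n,d)$ for which $\sigma$ is extremal. Theorem 3 treats moments of order $1<q\le2$. Theorem 4 describes what replaces the sphere in odd dimensions. When $d\ge4$ and $\sigma$ is not extremal, we obtain $C_{n,d}$ within three percent but not in closed form.

## 2. A General Criterion

Mattner's multiplier rule leads to a function which must be minimal on the support of any solution. For the following class of functionals, the usual concavity argument makes this condition sufficient as well.

Let $\Phi\in C^2[0,1]$ satisfy $\Phi(0)=0$, $\Phi(u)=\Phi(1-u)$ and $\Phi''\le-2\kappa<0$, and put $w=-\Phi'$. For a distribution $\nu$ with finite mean, let $F_{\nu,\theta}$ be the distribution function of $\langle x,\theta\rangle$ under $\nu$, and put

$$J(\nu)=\iint_{\mathbb R}\Phi(F_{\nu,\theta}(t))\,dt\,d\sigma(\theta)=\iint_0^1F_{\nu,\theta}^{-1}(u)\,w(u)\,du\,d\sigma(\theta).\tag{3}$$

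Fix $q>1$. For a spherically symmetric $\mu$, write $F$ for the common distribution function of its projections, and define

$$g(t)=\int_0^{|t|}w(F(s))\,ds,\qquad \ell(r)=\frac{J(\mu)}q\,r^q-E[g(rT)],\quad r\ge0.$$

The *radii* of $\mu$ are the numbers $|x|$ with $x\in\operatorname{supp}\mu$.

THEOREM 1. *Among the distributions with $\int|x|^qd\nu=1$, the functional $J$ has exactly one maximizer. It is spherically symmetric and has bounded support. An admissible spherically symmetric $\mu$ is the maximizer if and only if*

$$\ell(r)=\min\ell\quad\text{for every radius } r \text{ of }\mu.\tag{4}$$

*In that case every admissible $\nu$ satisfies*

$$J(\mu)-J(\nu)\ge\kappa\Delta(\nu),\qquad \Delta(\nu):=\iint(F_{\nu,\theta}-F)^2\,dt\,d\sigma.\tag{5}$$

PROOF. By concavity, averaging over rotations does not decrease $J$. So there is a spherically symmetric maximizing sequence. It is tight, and the first integrand in (3) is at most $w(1)\min(1,|t|^{-q})$ along it. Hence a weak limit $\mu$ attains the supremum, which is positive, and has $q$-th moment at most one. The moment equals one, since otherwise a dilation would increase $J$.

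Taylor's formula and an integration by parts give, for any spherically symmetric $\mu$ and any $\nu$ with finite means,

$$\kappa\Delta(\nu)\le J(\mu)-J(\nu)+\int E[g(|x|T)]\,d(\nu-\mu)(x)\le\|\Phi''\|_\infty\Delta(\nu)<\infty.\tag{6}$$

For admissible $\mu,\nu$, the integral equals $-\int\ell(|x|)\,d(\nu-\mu)$. Thus (4) implies (5).

Conversely, if $\mu$ is a maximizer, homogeneity gives $J(\nu)\le J(\mu)(\int|x|^qd\nu)^{1/q}$ for all $\nu$. Insert $\nu=(1-\varepsilon)\mu+\varepsilon\delta_x$, for which $\Delta(\nu)=O(\varepsilon^2)$. By (6), the terms of order $\varepsilon$ give $\ell(|x|)\ge\int\ell(|y|)\,d\mu(y)$. As $\ell$ is continuous, (4) follows.

Uniqueness follows from (5) and the Cramér–Wold theorem. The support is bounded because $g$ is Lipschitz, so that $\ell(r)\to\infty$. ∎

## 3. Examples

From now on

$$\Phi(u)=1-u^n-(1-u)^n,\qquad w(u)=n\big(u^{n-1}-(1-u)^{n-1}\big).$$

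Then $J=a_dE[D_n]$ and $\|w\|_{L^2(0,1)}=P_n$. We shall use two properties of $w$. First, with $\zeta=(1-u)/u$,

$$\frac{w(u)}{w'(u)}=\frac u{n-1}\cdot\frac{1-\zeta^{n-1}}{1+\zeta^{n-2}}\quad\text{increases on }[\tfrac12,1]\text{ and is at most }\frac1{n-1}.\tag{7}$$

Second, $w$ is an odd polynomial in $h=u-\frac12$, and the complex zeros of $w$ and $w'$ satisfy $|\frac12+h|=|\frac12-h|$. Therefore

$$w/h\text{ and }w'\text{ are positive multiples of products of factors }h^2+\beta,\ \beta>0.\tag{8}$$

For $d\ge2$, we write $F_T$ and $f_T(t)=f_T(0)(1-t^2)^{(d-3)/2}$, $|t|<1$, for the distribution function and the density of $T$. We write $M_n$ for the maximum of $n$ independent copies of $T$.

EXAMPLE 1 (CONT.). Let $\mu_{n,d}$ be the unique maximizer of $E[D_n]$ under (1), and put $B_{n,d}=P_n/(a_d\sqrt d)$.

THEOREM 2. *For i.i.d. random vectors in $\mathbb R^d$ and $n\ge2$, the best constant in*

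$$E[D_n]\le C_{n,d}\sqrt{E[|X|^2]}$$

*and the extremal distribution have the following properties.*

*(a) If $d\le3$, then $C_{n,d}=B_{n,d}$. The distribution $\mu_{n,3}$ is the spherically symmetric one with*

$$P\Big(|X|\le\frac{w(u)}{\sqrt3P_n}\Big)=2u-1-\frac{2w(u)}{w'(u)},\qquad \tfrac12\le u<1,$$

*and with its remaining mass on the sphere of radius $n/(\sqrt3P_n)$. For $d=1,2$, the first $d$ coordinates of this vector, multiplied by $\sqrt{3/d}$, have the distribution $\mu_{n,d}$.*

*(b) If $d\ge4$, then $0.97\,B_{n,d}<C_{n,d}<B_{n,d}$.*

*(c) We have $\mu_{n,d}=\sigma$, and hence $C_{n,d}=2E[M_n]/a_d$, if and only if*

$$n\le3,\ d\ge3,\qquad\text{or}\qquad n=4,\ d\ge5,\qquad\text{or}\qquad n=5,\ d\ge55.$$

For $n=2$ this contains Mattner's theorem. (The planar constant is $\pi/\sqrt6$; the formula printed there has an extra factor $\sqrt2$.) We prove (a) and (b) now, and (c) in Examples 2 and 3.

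PROOF OF (a). For later use we allow $1<q\le2$. Applying Hölder's inequality to (3), jointly in $u$ and $\theta$, gives

$$E[D_n]\le a_d^{-1}\,\|w\|_{q/(q-1)}\,(E|T|^q)^{1/q}\,(E|X|^q)^{1/q}.\tag{9}$$

Equality holds exactly when almost all projections have the same quantile function, a multiple of $\operatorname{sgn}(w)|w|^{1/(q-1)}$. This function is convex on $[\frac12,1]$. Hence the corresponding distribution has a symmetric unimodal density $f$, with distribution function $F$, say.

By Khintchine's theorem, it is the distribution of $YU$, where $Y\ge0$ is independent of $U$ and $U$ is uniform on $[-1,1]$. Explicitly, $P(Y\le r)=2F(r)-1-2rf(r+)$. For $d=3$, the variable $T$ is uniform on $[-1,1]$. So the spherically symmetric vector with length $Y$ has the required projections, and so have its projections to $\mathbb R^2$ and $\mathbb R$. Taking $q=2$ and normalizing proves (a). ∎

PROOF OF (b). Let $\varrho$ be the distribution of $|X|$ for a spherically symmetric $X$. Away from zero, the projections have the density

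$$f(t)=\int_{(0,\infty)} f_r(t)\,d\varrho(r),\qquad f_r(t):=r^{-1}f_T(t/r).\tag{10}$$

For $d\ge4$ it is continuous on $t\ne0$. The density required for equality in (9) jumps at the ends of its support. Since the maximum is attained, $C_{n,d}<B_{n,d}$.

A scale mixture $\xi$ of centered normal variables is the projection of a spherically symmetric vector in every dimension. Hence $C_{n,d}/B_{n,d}$ is at least the mean range of $n$ copies of $\xi$, divided by $P_n\|\xi\|_2$. For $n=2,\dots,7$, the expected maxima of $n$ standard normal variables are (Harter (1961))

$$0.56419,\quad0.84628,\quad1.02938,\quad1.16296,\quad1.26721,\quad1.35218.\tag{11}$$

Each exceeds $0.97P_n/2$.

For $n\ge8$, let $P(\xi>t)=P(\xi<-t)=4e^{-t}/n$ for $t\ge0$. This mixture of a Laplace distribution and $\delta_0$ is a normal scale mixture. Half its mean range is

$$\int_0^4\big(1-(1-x/n)^n-(x/n)^n\big)\frac{dx}x.$$

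Use $(1-x/n)^n\le e^{-x}(1-\frac{x^2}{2n}+\frac{x^4}{8n^2})$ and

$$\int_0^4(1-e^{-x})\frac{dx}x=1.9672\ldots\tag{12}$$

Half the mean range is then at least $1.966+0.45/n-0.43/n^2\ge1.966+0.39/n$. On the other hand, $\frac12P_n\|\xi\|_2\le2+0.54/n$. The quotient exceeds $0.97$. ∎

EXAMPLE 2. When is $\sigma$ extremal if (1) is replaced by $E[|X|^q]=1$? For $d\ge3$ and $q\le2$, condition (4) needs to be tested only against the origin.

THEOREM 3. *Let $n\ge2$ and $1<q\le2$. If $d\le3$, then (9) is sharp. If $d\ge3$, then $\sigma$ maximizes $E[D_n]$ under $E[|X|^q]=1$ if and only if*

$$qn\big(E[M_n]-E[M_{n-1}^+]\big)\ge E[M_n].\tag{13}$$

*If (13) holds in some dimension $d\ge3$, it holds in all higher dimensions.*

For $n=2$, (13) is the threshold of Chafaï, Matzke, Saff, Vu and Womersley (2024, Theorem 1.2) for the distance kernel. For $n=2$ and $d=3$, the extremal distributions for (9) are those of Chafaï, Saff and Womersley (2023).

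PROOF. The first assertion was proved above. Take $\mu=\sigma$ in Theorem 1. Then $J(\sigma)=2E[M_n]=E[Tg'(T)]$, so $\ell'(1)=0$. Also

$$E[g(T)]=2\int_0^1(1-F_T)\,w(F_T)\,dt=2n\big(E[M_n]-E[M_{n-1}^+]\big).$$

Thus (13) says $\ell(0)\ge\ell(1)$, and it is necessary.

For sufficiency, put $\chi(t)=t^{2-q}w'(F_T(t))f_T(t)$ on $(0,1)$, and $\chi=0$ on $[1,\infty)$. On $(0,1)$,

$$\frac{t\chi'(t)}{\chi(t)}=2-q+\frac{t^2}{1-t^2}\Big[\frac{(1-t^2)f_T(t)}t\,\frac{w''}{w'}(F_T(t))-(d-3)\Big].$$

By (8), $w''/w'=h\sum_j2/(h^2+\beta_j)$, where $h=F_T(t)-\frac12$ increases and $h/t$ does not. So the bracket is nonincreasing. The right side is nonnegative as long as the bracket is, and decreases afterwards. Hence $\chi$ is unimodal.

We integrate by parts using

$$\big((1-t^2)f_T(t)\big)'=-(d-1)\,tf_T(t).\tag{14}$$

This gives $\ell'(r)=r^{q-1}(A(1)-A(r))$, where

$$A(r)=\frac2{d-1}\int_0^1\chi(rt)\,t^{q-1}(1-t^2)f_T(t)\,\frac{dt}t.$$

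In logarithmic variables, $A$ is the convolution of $\chi$ with an integrable log-concave function. Convolution with a log-concave density preserves unimodality of densities (Ibragimov (1956)). Apply this to $\chi1_{(\varepsilon,\infty)}$ and let $\varepsilon\to0$. It follows that $A$ is unimodal.

Assume (13). If $A(r)>A(1)$ for some $r<1$, then $\ell'\ge0$ on $[1,\infty)$, while on $(0,1)$ it can change sign only from $+$ to $-$. So $\ell\ge\min(\ell(0),\ell(1))=\ell(1)$.

Otherwise $\ell$ is nondecreasing on $[0,1]$, and (13) forces $A$ to be constant on $(0,1]$. Then $q=2$, and comparison of power series at zero shows that $\chi$ is constant on $(0,1)$. Hence $A\le A(1)$ everywhere, and again $\ell\ge\ell(1)$. This proves sufficiency.

For the last assertion, let $Q_d=F_T^{-1}$. In terms of quantiles, (13) reads

$$\int_{1/2}^1Q_d(u)\big[(q-1)w(u)-q(1-u)w'(u)\big]\,du\ge0.$$

By (7), the bracket changes sign once, from $-$ to $+$. So it suffices to show that $Q_{d+1}/Q_d$ is nondecreasing on $(\frac12,1)$.

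For $0<\beta\le1$, divide the density of $|T|/\beta$ in dimension $d+1$ by that of $|T|$ in dimension $d$. On $(0,1)$, the derivative of the quotient has the sign of $d-3-(d-2)\beta^2+\beta^2t^2$. For $\beta=1$ the quotient decreases, so $Q_{d+1}\le Q_d$. For $\beta<1$, the difference of the densities has at most the signs $+,-,+$ on $(0,\infty)$, in this order. The difference of the distribution functions then has at most the signs $+,-$. So $Q_{d+1}/Q_d$ can cross each level $\beta$ only upwards. ∎

EXAMPLE 3. We now take $q=2$ and determine the critical dimensions.

PROOF OF THEOREM 2(c). Part (a) excludes $d\le2$ and gives $\mu_{2,3}=\mu_{3,3}=\sigma$. By Theorem 3, this settles $n\le3$.

Let $n\ge6$. If (13) held in some dimension, it would hold in all higher ones. Since $\sqrt d\,T$ has variance one and is asymptotically normal, it would also hold for standard normal variables. For these, $n(E[M_n]-E[M_{n-1}])$ is the expectation of Mills' ratio at $M_n$, which decreases with $n$. By (11),

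$$2n\big(E[M_n]-E[M_{n-1}^+]\big)\le12\big(E[M_6]-E[M_5]\big)<1.26<E[M_n],$$

a contradiction.

It remains to treat $n=4,5$. Put $u(t)=P(|T|\le t)$ and $e_j=\int_0^1(1-u^j)\,dt$. The binomial theorem gives

$$E[M_n]=2^{1-n}\sum_{j\text{ even}}\binom nje_j,\qquad E[M_{n-1}^+]=2^{1-n}\sum_j\binom{n-1}je_j.$$

So (13) becomes

$$\begin{aligned}-24e_1+18e_2-8e_3+7e_4&\ge0&&(n=4),\\ -8e_1+6e_2-8e_3+7e_4&\ge0&&(n=5).\end{aligned}$$

By (14), for $j\ge2$,

$$e_j=\frac{4j(j-1)}{d-1}\int_0^1(1-t^2)f_T^2\,u^{j-2}\,dt=\binom j2e_2\,p_{j-2}.$$

Here $p_i=E[u(|T'|)^i]$, and $T'$ is the variable $T$ for dimension $2d-1$. The ratio $c=e_2/e_1$ is the mean distance of two independent uniform points on the sphere:

$$c=\frac{\sqrt2\,\Gamma(\frac d2)^2}{\Gamma(\frac d2-\frac14)\Gamma(\frac d2+\frac14)}.$$

Thus (13) is equivalent to $G_n(d)\ge0$, where

$$G_4(d)=3-\frac4c+(7p_2-4p_1),\qquad G_5(d)=3-\frac4c+3(7p_2-4p_1).$$

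For $d=4$ we have $u=\frac2\pi(\arcsin t+t\sqrt{1-t^2})$, and for $d=5$ we have $u=(3t-t^3)/2$. Elementary integration gives:

| $d$ | $4/c$ | $p_1$ | $p_2$ | $G_4(d)$ |
|---|---|---|---|---|
| 4 | $\frac{15\pi}{16}$ | $1-\frac{409}{210\pi}$ | $1-\frac{86528}{11025\pi^2}$ | $-0.031\ldots$ |
| 5 | $\frac{35}{12}$ | $\frac{49}{128}$ | $\frac{89}{429}$ | $\frac{59}{13728}$ |

This settles $n=4$.

For $n=5$, let $d\in\{54,55\}$ and put

$$N=d-\tfrac32,\qquad b=2+\frac1{2N},\qquad\varepsilon=\frac1{48N^2}<7.6\cdot10^{-6}.$$

Substitute $t^2=1-e^{-y^2/N}$. The densities of $|T|$ and $|T'|$ become multiples of $e^{-y^2/2}h(y)$ and $e^{-by^2/2}h(y)$, where $h(y)=\sqrt{x/\sinh x}$ with $x=y^2/(2N)$.

Let $\sqrt b\,Y_0,Y_1,Y_2$ be absolute values of independent standard normal variables, and put

$$H=\prod_{i=0}^2h(Y_i),\qquad S=\sum_{i=0}^2Y_i^4,\qquad Z=7\cdot1(Y_1,Y_2\le Y_0)-4\cdot1(Y_1\le Y_0).$$

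Then

$$7p_2-4p_1=E[Z]+\frac{\operatorname{Cov}(Z,H)}{E[H]}.$$

The formulas for a plane angle and for the solid angle of a square pyramid give

$$E[Z]=\frac2\pi\Big(7\arcsin\frac1{b+1}-4\arctan\frac1{\sqrt b}\Big).$$

We now bound the covariance term. The product formula for $\sinh$ gives $h\le1$ and $\varepsilon y^4-\frac25\varepsilon^2y^8\le-\log h(y)\le\varepsilon y^4$. Hence $0\le H-1+\varepsilon S\le\varepsilon^2S^2$. Since $|Z-E[Z]|\le7$, $E[S]\le9$ and $E[S^2]\le945$,

$$|\operatorname{Cov}(Z,H)+\varepsilon\operatorname{Cov}(Z,S)|<0.06\,\varepsilon,\qquad1-9\varepsilon\le E[H]\le1.$$

The normal density $\phi$ satisfies $((y^3+3y)\phi)'=(3-y^4)\phi$. Integration by parts therefore yields, with $\alpha=14/\sqrt{b+2}-4$,

$$\begin{aligned}-\operatorname{Cov}(Z,S)&=\frac{2\sqrt b}\pi\int_0^\infty\big(14P(Y_1\le y)-4\big)\big[(1-b^{-1})y^3+3(1-b^{-2})y\big]e^{-(b+1)y^2/2}\,dy\\&=\frac{2\sqrt b}{\pi(b+1)}\Big[(1-b^{-1})\Big(\frac{2\alpha}{b+1}+\frac{14}{(b+2)^{3/2}}\Big)+3(1-b^{-2})\alpha\Big].\end{aligned}$$

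For both values of $d$ this lies between $2.5$ and $2.7$. Consequently

$$0<G_5(d)-\big(3+3E[Z]-4/c\big)<7\cdot10^{-5}.$$

The closed formulas give, to six decimals:

| $d$ | $3+3E[Z]$ | $4/c$ |
|---|---|---|
| 54 | 2.834962 | 2.835105 |
| 55 | 2.835081 | 2.834981 |

Hence $G_5(54)<0<G_5(55)$, and Theorem 3 completes the proof. ∎

EXAMPLE 4. What does $\mu=\mu_{n,d}$ look like in the remaining cases? Let $R$ be its largest radius, and put $\lambda=dJ(\mu)$. Using $w$ as a polynomial on $[\frac12,\infty)$, define

$$w(F_0(t))=\lambda t\quad(t\ge0),\qquad f_0=F_0',\qquad\varphi_0(s)=f_0(\sqrt s).$$

Thus $f_0$ is a rescaled Plackett density, continued beyond the end of its support. It is explicit up to the scale $\lambda$.

THEOREM 4. *Let $n\ge4$ and $d\ge4$.*

*(a) The distribution $\mu$ has no atom at the origin, and every centered sphere has mass less than $8/(n-1)$.*

*Suppose in addition that $d=2k+1$ is odd. Then there is a $\rho\in[0,R)$ with the following properties.*

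*(b) On $\{|x|<\rho\}$, $\mu$ has the positive density $(-1/\pi)^k\varphi_0^{(k)}(|x|^2)$. All radii greater than $\rho$ are isolated.*

*(c) If $k$ is even and $\rho>0$, these radii form an infinite sequence decreasing to $\rho$.*

*(d) For fixed $d$ and $n\to\infty$, we have $\liminf\rho/R>0$ and $\mu(|x|\ge\rho)=O(1/n)$.*

For instance, in five dimensions and for large $n$, the support is a ball together with infinitely many spheres accumulating at its boundary. A similar accumulation was found by Robbins (1980) in optimal control with third-order state constraints. The last step below uses a local energy method of the kind developed by Bernis (1984).

We keep the notation (10) and put

$$W=\frac{w(F)}\lambda,\qquad\gamma(t)=\frac{t^2}2-\frac{g(t)+\min\ell}\lambda,\qquad\ell_0(r)=\frac{\ell(r)-\min\ell}\lambda=E[\gamma(rT)].$$

Then $\gamma'(t)=t-W(t)$ for $t>0$. By Theorem 1, $\ell_0\ge0$, and $\ell_0=\ell_0'=0$ at every positive radius.

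PROOF OF (a). An atom at the origin would give $W(0+)>0$, hence $\ell_0'(0+)<0=\ell_0(0)$. This is impossible.

Let $r>0$ be a radius. From $\ell(0)\ge\ell(r)$ and $\ell'(r)=0$ we get $2E[g(rT)]\ge E[rTg'(rT)]$. With $y=1-F_T$, this is

$$\int_0^1W(rt)\big(2y(t)-tf_T(t)\big)\,dt\ge0.\tag{15}$$

Since $f_T$ is log-concave, $f_T/y$ increases. So $2y-tf_T$ changes sign once, from $+$ to $-$, at some $t_0\in(0,1)$.

Put $M=(n-1)\varrho(\{r\})$ and suppose $M\ge8$. By (7) and (10), $W(rt)e^{My(t)}$ is nondecreasing. So (15) remains true with $e^{-My(t)}$ in place of $W(rt)$. Integration by parts gives

$$\int_0^1\psi(My(t))\,dt\ge0,\qquad\psi(x):=(2x+1)e^{-x}-1.$$

Substitute $x=My(t)$, so that $|dt|=(y/f_T)\,dx/x$. The factor $y/f_T$ increases with $x$, and $\psi$ changes sign once, from $+$ to $-$, in $(1,2)$. Hence

$$0\le\int_0^{M/2}\psi(x)\frac{dx}x\le\int_0^4\psi(x)\frac{dx}x=2(1-e^{-4})-1.9672\ldots<0$$

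by (12), a contradiction. ∎

PROOF OF (b). Put $h=F_0(\sqrt s)-\frac12$. Then

$$\varphi_0=\frac\lambda{w'},\qquad \frac d{ds}=\frac{\lambda^2}{(w/h)\,w'}\,\frac d{d(h^2)}.$$

By (8), $1/w'$ and $h/w$ are completely monotone functions of $h^2$. Products of completely monotone functions are completely monotone. So by induction each $(-1)^j\varphi_0^{(j)}$ is completely monotone in $h^2$, and in particular nonnegative. Also $\varphi_0(\infty)=0$.

By Bernstein's theorem, $f_0$ is a mixture of the functions $e^{-at^2}$, $a>0$. It is therefore the projection density of the infinite measure $\mu_0$ on $\mathbb R^d$ with positive density $(-1/\pi)^k\varphi_0^{(k)}(|x|^2)$. Let $\varrho_0$ be the image of $\mu_0$ under $x\mapsto|x|$.

Now put

$$L(s)=\frac1{(k-1)!}\int_0^{\sqrt s}(s-t^2)^{k-1}\gamma(t)\,dt.$$

Then $L(r^2)$ is a positive constant times $r^{2k-1}\ell_0(r)$. Moreover $L\in C^{k+1}(0,\infty)$, and $2\sqrt s\,L^{(k)}(s)=\gamma(\sqrt s)$.

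Let $\rho$ be the largest accumulation point of the compact zero set of $\ell_0$, or $0$ if there is none. Radii greater than $\rho$ are then isolated.

Suppose $\rho>0$. By Rolle's theorem, $L^{(j)}(\rho^2)=0$ for $j\le k$. Hence $\gamma(\rho)=0$, and $\gamma$ is orthogonal on $[0,\rho]$ to the even polynomials of degree at most $2k-2$. For $r>\rho$, the function $f_r$ is such a polynomial on $[0,\rho]$. Therefore

$$2\int_0^\rho\gamma f_r\,dt=\ell_0(r)\,1(r\le\rho),\qquad r>0.$$

Integrate this with respect to $\varrho_0-\varrho$, and then integrate by parts:

$$0\le\int_0^\rho\ell_0\,d\varrho_0=2\int_0^\rho\gamma\,(f_0-f)\,dt=-\frac2\lambda\int_0^\rho\big(w(F_0)-w(F)\big)(F_0-F)\,dt.$$

Since $w$ is strictly increasing, $F=F_0$ and $\gamma=0$ on $[0,\rho]$. Differentiating (10) $k$ times with respect to $t^2$, in the sense of distributions, gives $\varrho=\varrho_0$ on $(0,\rho)$. Finally $\rho<R$, because $f$ is continuous and $f(R)=0<f_0(R)$. ∎

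PROOF OF (c). The signed measure $d\tau=f_T(0)r^{1-2k}\,d(\varrho-\varrho_0)$ lives on $[\rho,\infty)$, and

$$(f-f_0)(t)=\int(r^2-t^2)_+^{k-1}d\tau(r).$$

This vanishes for $t<\rho$, so the polynomial $\int(r^2-t^2)^{k-1}d\tau(r)$ vanishes identically. As $k-1$ is odd, it follows that

$$(f-f_0)(t)=\int(t^2-r^2)_+^{k-1}\,d\tau(r).$$

If $\varrho$ had an atom at $\rho$, then just to the right of $\rho$ we would have successively $f>f_0$, $F>F_0$, $\gamma<0$ and $\ell_0<0$. So there is no such atom. If there were a least radius $r_1>\rho$, then on $(\rho,r_1]$ we would have $f<f_0$, $F<F_0$, $\gamma>0$ and $\ell_0>0$. This contradicts $\ell_0(r_1)=0$. ∎

PROOF OF (d). Below, $n$ is large and $C$ denotes constants depending only on $d$. We first show that $W(t)$ is comparable to $t$. We then show that $\ell_0$ is small on average, and finally that it vanishes on an interval.

*Step 1.* Put $t_1=(1+t_0)/2$. For a positive radius $r$, (15) gives $W(rt_1)\le CW(rt_0)$. By (7), $F(rt_1)-F(rt_0)\le C/n$. As $f$ is nonincreasing, $f(rt_1)\le C/(nr)$. By (10), this implies

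$$\int_{[r,\infty)}s^{-1}d\varrho(s)\le \frac C{nr}.$$

Let $r(t)$ be the least radius not smaller than $t$. We obtain

$$f(t)\le\frac C{n\,r(t)},\qquad\varrho([t,2t])\le\frac Cn,\qquad0<t\le R.\tag{16}$$

In particular, $F$ increases by at most $C/n$ over any interval $[t,2t]$ and over any interval free of radii.

Choose any $N=N_n\to\infty$ with $N\le\sqrt n$, put $t_-=Re^{-3N}$, and let $t\in[t_-,R]$. Then $F(t)=1-o(1)$ uniformly. Hence there is a largest positive radius $r_1\le t$, and $F(r_1/2)=1-o(1)$.

By (7) and (16), $W'(s)/W(s)\le C/r(s)$ on $[r_1/2,R]$. Thus $W(r(t))\le CW(r_1/2)$. At every positive radius we have $E[|T|W(r|T|)]=r/d$, which gives $r(t)\le dW(r(t))$ and $W(r_1/2)\le Cr_1$. Altogether,

$$t/C\le W(t)\le Ct,\qquad0\le tW'(t)/W(t)\le C,\qquad t_-\le t\le R.\tag{17}$$

Taking $t=t_-$ and using $\ell_0(r_1)=0$, we also get $|\gamma|\le Ct_-^2$ on $[0,t_-]$.

*Step 2.* Put $v(x)=e^{-x}W(e^x)$ on $[\log t_-,\log R]$, and continue it by constants on both sides. By (17), $z=\log v$ is bounded and $-1\le z'\le C$.

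Let $I$ be the middle third of this interval, and let $\langle\cdot\rangle$ denote the average over $I$. We write $\approx$ for equality up to $o(1)$. Define

$$S_ah(x)=a\int_0^\infty e^{-ay}h(x-y)\,dy,\qquad v_a=S_av,\qquad\delta_a=\langle(v-v_a)z\rangle,$$

and define $S_a^*$ in the same way with $x+y$. Note that $v_a'=a(v-v_a)$. For uniformly bounded functions, $\langle h_1S_ah_2\rangle\approx\langle h_2S_a^*h_1\rangle$. The derivative of a uniformly bounded Lipschitz function has average $\approx0$.

Let $K(x)=2e^{3x}f_T(e^x)$, which has integral $1/d$. By Step 1, uniformly for $\log r\in I$,

$$\frac{\ell_0'(r)}r\approx\int K(x-\log r)(1-v)\,dx,\qquad\frac{2\ell_0(r)}{r^2}\approx\int K(x-\log r)(1-v_2)\,dx.\tag{18}$$

Integrate over $\log r\in I$ with respect to $n\varrho$. The left sides vanish. By (16), $n\varrho$ has bounded mass on unit intervals of $\log r$. Since $K$ decays exponentially, the ends of $I$ contribute only $O(1)$. Hence

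$$\langle(1-v)p\rangle\approx0\approx\langle(1-v_2)p\rangle,\qquad p(x):=\frac n2\int K(x-\log r)\,d\varrho(r).\tag{19}$$

To compute $p$, put $m(x)=ne^xf(e^x)$, which is bounded. The identity

$$(d-1)\,t^d\int_t^1s^{-d}f_T(s)\,ds=t(1-t^2)f_T(t)$$

and (10) give $p=m-\frac{d-1}dS_d^*m$. By (7), $m\approx1+z'$ uniformly on $(\log t_-,\log R)$. So, uniformly on $I$,

$$p\approx\frac1d+z'+(d-1)(z-S_d^*z).$$

The first relation in (19) now gives

$$\langle1-v\rangle\approx d(d-1)\delta_d.\tag{20}$$

Next subtract the two relations in (19). Use $\langle(v-v_2)z'\rangle\approx\langle v_2'z\rangle=2\delta_2$ and the resolvent identity

$$(d-2)(1-S_d)(1-S_2)=d(1-S_d)-2(1-S_2).$$

The result is

$$d(d-1)\delta_d\approx2\delta_2.\tag{21}$$

A second comparison of $\delta_2$ and $\delta_d$ comes from convexity. Since $(v-v_a)\log v_a$ is the derivative of a bounded function,

$$a^2\delta_a\approx\langle\Psi_a(v_a,v_a')\rangle,\qquad\Psi_a(\alpha,\beta):=a\beta\log\Big(1+\frac\beta{a\alpha}\Big).$$

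All arguments lie in the cone $\alpha>0$, $\beta\ge-\alpha$, because $v'\ge-v$. There $\Psi_2$ is convex, being the perspective of the convex function $2s\log(1+s/2)$. Moreover

$$0\le\Psi_2\le2\log2\cdot\Psi_d.$$

Indeed, $\Psi_2\le\Psi_d$ for $\beta\ge0$, while for $\beta<0$ we have $\Psi_2\le2\log2\cdot\beta^2/\alpha$ and $\Psi_d\ge\beta^2/\alpha$.

The function $v_2=\frac2dv_d+(1-\frac2d)S_2v_d$ is an average of translates of $v_d$. So Jensen's inequality gives

$$2\delta_2\le d^2\log2\cdot\delta_d+o(1).$$

For $d\ge4$ we have $d\log2<d-1$. Together with (21) and $\delta_d\ge-o(1)$, this forces $\delta_d\to0$. By (18) and (20), the average of $\ell_0(r)/r^2$ over $\log r\in I$ tends to zero. We can therefore choose $r_n$ with $[\log r_n,\log2r_n]\subset I$ and

$$\int_{r_n}^{2r_n}\ell_0(r)\,r^{-3}\,dr\to0.\tag{22}$$

*Step 3.* For $1\le s\le4$, put

$$t=r_n\sqrt s,\qquad L_n(s)=r_n^{-2k-1}L(r_n^2s),\qquad \mathcal P\xi=(2\sqrt s\,\xi^{(k)})'.$$

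Then $L_n\ge0$ and $\mathcal PL_n=\frac12(1-W(t)/t)$. By Step 1, $L_n$ is bounded in the Sobolev space $H^{k+1}(1,4)$. By (22), it tends to zero in $L^1(1,4)$.

Since $t\le Re^{-N}$ and $W(R)\ge R/d$, we have $F_0(t)<1$. From $w(F)/w(F_0)=W/t$, (7) and (17), we get $|F_0-F|\le C/n$, and then

$$n(F_0-F)(t)=a(s)\,\mathcal PL_n(s),\qquad 1/C\le a\le C.$$

Similarly, $tf_0=(w/w')(F_0)$ shows that $nr_nf_0(r_n\sqrt s)\to s^{-1/2}$ for every fixed $s>0$. These functions are completely monotone, so their derivatives converge locally uniformly. Hence

$$b(s):=(-d/ds)^k\,nr_nf_0(r_n\sqrt s)\ge1/C\quad\text{on }[1,4].$$

By (10), the corresponding derivative with $f$ in place of $f_0$ is a measure carried by the zeros of $L_n$. So for $\chi\in C_c^\infty(1,4)$, $k+1$ integrations by parts give

$$\int a\,\mathcal PL_n\;\mathcal P(\chi L_n)\,ds+\int b\,\chi L_n\,ds=0.\tag{23}$$

Let $I_j=[2-2^{-j},3+2^{-j}]$ and

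$$E_j=\|L_n\|^2_{H^{k+1}(I_j)}+\|L_n\|_{L^1(I_j)}.$$

Take in (23) a standard cutoff $\chi\ge0$, supported in the interior of $I_j$ and equal to one on $I_{j+1}$. The difference $\mathcal P(\chi L_n)-\chi\mathcal PL_n$ contains at most $k$ derivatives of $L_n$. Therefore

$$E_{j+1}\le C2^{(k+1)j}\|L_n\|_{H^{k+1}(I_j)}\|L_n\|_{H^k(I_j)}.$$

On intervals of length between 1 and 3, the Gagliardo–Nirenberg inequality (Nirenberg (1959)) states that

$$\|\xi\|_{H^k}\le C\|\xi\|_{H^{k+1}}^{1-\eta}\|\xi\|_{L^1}^\eta,\qquad \eta=\frac2{2k+3}.$$

It follows that $E_1\to0$ as $n\to\infty$, and that

$$E_{j+1}\le C2^{(k+1)j}E_j^{1+\eta/2}.$$

Once $E_1$ is small enough, induction gives $E_j\le2^{-2(k+1)(j-1)/\eta}E_1$ for all $j\ge1$. Thus $L_n=0$ on $[2,3]$ for large $n$, and so $\rho\ge r_n\ge Re^{-2N_n}$.

Since $N_n$ may tend to infinity arbitrarily slowly, $\liminf\rho/R>0$. The bound on $\mu(|x|\ge\rho)$ now follows from (16). ∎

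We have not decided whether the number of spheres is infinite for $d=7,11,\dots$ and large $n$, or whether a solid core occurs in even dimensions $d\ge4$.
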